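# CONDITIONS FOR RAPID MIXING OF TEMPERING ON PRODUCT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The spectral gap of a product chain is determined by the gaps of its factors. We ask what remains of this for tempering, where the factors share one temperature. We construct two targets on each of which parallel and simulated tempering mix rapidly, while both algorithms are torpid on the product. For simulated tempering with a fixed number of factors and a common ladder of polynomial length, we then characterize rapid mixing from warm starts. In particular, it holds for the product if and only if it holds for every pair of factors. We also bound the spectral gap of simulated tempering on a product in terms of its factors. For the gap, no reduction to a bounded number of factors exists: for each $r$, there is a target for which both algorithms have an inverse polynomial gap on the $r$th power and an exponentially small gap on the $(r+1)$st.

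**1. Introduction.** Parallel and simulated tempering are standard methods for sampling from a multimodal density $\pi$. Both use a ladder of flattened densities $\pi_k\propto\pi^{\beta_k}$ to carry a state from one mode to another. When a model has several blocks of variables, the usual practice is to raise the whole density to the power $\beta_k$. The blocks are then heated and cooled together, even if they are independent under $\pi$.

Madras and Zheng [8] prove rapid mixing of tempering for two symmetric bimodal targets. Woodard, Schmidler and Huber [15] give four sufficient conditions for a general target, in terms of a partition into modes, and Lee and Shen [6] improve the dependence on the number of modes. Further lower bounds are due to Ge, Lee and Risteski [3], Zhou [18], Son [13] and Rudzis [11]. Torpid mixing is studied in [2, 16]. Product targets appear in the theory of optimal temperature spacing [1, 9], but equilibration at each temperature is there assumed to be immediate.

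The proof in [15] uses the fact that a product of rapidly mixing chains is rapidly mixing. The four conditions of [15] also pass from two targets to their product. This suggests a question that, to our knowledge, has not been studied: *if tempering mixes rapidly on each of several targets, does it mix rapidly on their product?*

The answer is no for both algorithms (Theorem 4.1). In our example the first factor satisfies the conditions of [15], and ordinary Metropolis–Hastings mixes rapidly on the second. The product is torpid because there is an interval of temperatures that one mode of the first factor can leave only by heating, and one mode of the second only by cooling.

Our main result is that, for simulated tempering from warm starts, this conflict between two factors is the only obstruction (Theorem 3.2). Thus a product of a fixed number of factors mixes rapidly from warm starts exactly when all products of two of them do. For instance, rapid mixing from warm starts on $\pi\otimes\pi$ implies the same on every fixed power of $\pi$. The state spaces are general, and no partition into modes is assumed. The same method bounds the spectral gap of simulated tempering on a product (Theorem 3.1). The proofs synchronize independent trajectories of the factors by means of the mountain climbing theorem [4, 5, 14]. We do not prove analogues of these two theorems for parallel tempering.

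The spectral gap also detects exponentially rare states, and for it the reduction to pairs is false. For both algorithms, the first torpid power of a target can be any integer greater than one (Theorem 4.2).

**2. Preliminaries.** State spaces are standard Borel. We use one symbol for a measure and its density with respect to a reference measure $\lambda$, and write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. All objects may depend on a problem size $M$, and "polynomial" refers to $M$.

2.1. *Two notions of rapid mixing.* For a kernel $P$ reversible with respect to a distribution $\mu$, let $\mathcal E_P(f)=(f,(I-P)f)_\mu$ and

$$\mathbf{Gap}(P)=\inf_{\operatorname{Var}_\mu f>0}\frac{\mathcal E_P(f)}{\operatorname{Var}_\mu f},\qquad \phi(\varepsilon)=\inf\{\mathcal E_P(f):0\le f\le1,\ \operatorname{Var}_\mu f\ge\varepsilon\}.$$

An empty infimum is taken to be $1$. The chain is *rapidly mixing* if $1/\mathbf{Gap}(P)$ is polynomially bounded, and *torpid* if the gap is exponentially small. It is *rapidly mixing from warm starts* if $1/\phi(M^{-c})$ is polynomially bounded for every fixed $c>0$. This weaker property is a form of weak Poincaré inequality [10], and is closely related to $s$-conductance [7].

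LEMMA 2.1. *Let $P$ be nonnegative definite. If $t\ge1/\phi(\varepsilon)$, then $\operatorname{Var}_\mu(P^tf)<\varepsilon$ for all $0\le f\le1$. Conversely, if $t\ge1$ and $\operatorname{Var}_\mu(P^tf)\le\varepsilon/2$ for all such $f$, then $\phi(\varepsilon)\ge\varepsilon/(4t)$.*

PROOF. Since $I-P^2\ge I-P$, each application of $P$ lowers the variance by at least $\phi(\varepsilon)$ for as long as the variance is at least $\varepsilon$. The initial variance is at most $1/4$. The converse follows from $I-P^{2t}\le2t(I-P)$. □

So rapid mixing from warm starts means that every initial law with polynomially bounded density reaches any inverse polynomial $\chi^2$ accuracy in polynomial time. We will also use the following consequence of Cauchy–Schwarz:

$$\|f\|_\mu^2\le p^{-1}\operatorname{Var}_\mu f\qquad\text{if $f$ vanishes on a set of probability $p$.}\tag{1}$$

2.2. *Parallel and simulated tempering.* A *ladder* consists of distributions $\pi_0,\dots,\pi_N$ on $\mathcal X$ and $\pi_k$-reversible kernels $T_k$, where $N\ge1$. It is *tempered* if $\pi_k\propto\pi^{\beta_k}$ with $0\le\beta_0<\dots<\beta_N=1$. Level $0$ is the hot end. Put

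$$L=N+1,\qquad \nu_k=\min\{\pi_k,\pi_{k+1}\},\qquad \nu_{-1}=\nu_N=0.$$

In asymptotic statements, $N$ is polynomially bounded.

The simulated tempering chain $P$ has states $(z,k)$. With probability $1/6$ it updates $z$ by $T_k$. With probability $1/6$ each it proposes the levels $l=k\pm1$, accepting with probability $\min\{1,\pi_l(z)/\pi_k(z)\}$ if $0\le l\le N$. Otherwise it holds. Let $m$ be the measure equal to $\pi_k$ on level $k$. Then $P$ is nonnegative definite and reversible with respect to $\pi_{\rm st}=m/L$. Writing $f_k=f(\cdot,k)$, we have

$$6L\,\mathcal E_P(f)=\sum_{k=0}^N\mathcal E_{T_k}(f_k)+\sum_{k=0}^{N-1}\|f_{k+1}-f_k\|_{\nu_k}^2.\tag{2}$$

The version in [15] resamples the level from its conditional distribution. For tempered ladders the two Dirichlet forms agree within a factor $O(L^2)$, as shown in the Appendix. Our conclusions about rapid and torpid mixing on tempered ladders therefore apply to both versions.

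The parallel tempering chain is $P_{\rm pt}=QTQ$ on $\mathcal X^{N+1}$, as in [15]. With probability $1/2$, the kernel $T$ updates a uniformly chosen coordinate $x_{[k]}$ by $T_k$. With probability $1/2$, the kernel $Q$ attempts a Metropolis swap of a uniformly chosen adjacent pair. Each holds otherwise. The stationary distribution is $\prod_k\pi_k$.

2.3. *Known bounds.* The restriction $K|_A$ of a kernel $K$ rejects moves out of $A$. Its projection $\bar K$ onto a partition gives the transition probabilities between cells at stationarity, and satisfies $\mathbf{Gap}(\bar K)\ge\mathbf{Gap}(K)$. For a partition $A_1,\dots,A_J$ of $\mathcal X$ with all $\pi_k[A_j]>0$, define

$$g=\min_{k,j}\mathbf{Gap}(T_k|_{A_j}),\quad \delta=\min_{k<N,\,j}\frac{\nu_k[A_j]}{\max\{\pi_k[A_j],\pi_{k+1}[A_j]\}},\quad \gamma=\min_j\prod_{k=1}^N\min\Big\{1,\frac{\pi_{k-1}[A_j]}{\pi_k[A_j]}\Big\}.$$

The *signature* of a state of $P_{\rm pt}$ lists the cell occupied at each level. Let $\bar P_{\rm pt}$ be the projection onto signatures. For any ladder, Theorem 3.1 and equations (14)–(15) of [15] give

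$$\mathbf{Gap}(P_{\rm pt})\ge\frac{\gamma^{J+3}\delta^2g}{2^{12}L^4J^3}\,\mathbf{Gap}(\bar T_0),\tag{3}$$

$$\mathbf{Gap}(P_{\rm pt})\ge\frac{g}{16L}\,\mathbf{Gap}(\bar P_{\rm pt}).\tag{4}$$

We also use Zheng's theorem [17, Theorem 3], in the following form. On a tempered ladder with $1/\min_{0\le k<N}\nu_k[\mathcal X]$ polynomially bounded, rapid mixing of parallel tempering implies rapid mixing of simulated tempering. These three results are needed only for the examples.

2.4. *Products.* Take $r\ge2$ ladders $(\pi_k^i,T_k^i)$ with the same $N$. Their product has $\pi_k=\bigotimes_i\pi_k^i$, and its kernel $T_k$ updates a uniformly chosen coordinate $i$ by $T_k^i$. If the factors are tempered with the same $\beta_k$, this is the tempered ladder of the product target.

Let $P_i$, $P_{ij}$ and $P_\otimes$ denote simulated tempering on factor $i$, on the product of factors $i$ and $j$, and on the full product. We index $\phi$ in the same way. A marginal of the minimum of two measures is at most the minimum of their marginals. Applying (2) to functions of fewer coordinates therefore gives

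$$\mathbf{Gap}(P_\otimes)\le\mathbf{Gap}(P_{ij})\le\mathbf{Gap}(P_i),\qquad \phi_\otimes\le\phi_{ij}\le\phi_i.\tag{5}$$

**3. Lower bounds for simulated tempering on products.** Our conditions describe how a single factor leaves an interval of temperatures. A *window* is a set $W=\{a,\dots,b\}$ of consecutive levels other than the whole ladder.

The *hot run* of $W$ is the chain $P$ restricted to levels at most $b$, stopped on reaching level $a-1$. The *cold run* is $P$ restricted to levels at least $a$, stopped on reaching level $b+1$. The first never stops if $a=0$, and the second never stops if $b=N$.

Let $K^-_W$ and $K^+_W$ be the respective sub-Markov kernels on $\mathcal X\times W$. They are self-adjoint and nonnegative definite in $L_2(m)$, and

$$6(f,(I-K_W^-)f)_m=\sum_{k=a}^b\mathcal E_{T_k}(f_k)+\sum_{k=a}^{b-1}\|f_{k+1}-f_k\|_{\nu_k}^2+\|f_a\|^2_{\nu_{a-1}}.\tag{6}$$

For $K_W^+$ the last term is replaced by $\|f_b\|_{\nu_b}^2$. Define the *escape rates* and, for $k\in W$, the *survival probabilities*

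$$e^\pm(W)=1-\|K_W^\pm\|,\qquad s^\pm(W,k,t)=\int\big((K_W^\pm)^t1\big)(z,k)\,\pi_k(dz).$$

By (1),

$$e^+(W)\ge\mathbf{Gap}(P)/L\ \text{ if }a=0,\qquad e^-(W)\ge\mathbf{Gap}(P)/L\ \text{ if }b=N.\tag{7}$$

A subscript $i$ on these quantities refers to factor $i$.

THEOREM 3.1. *For any $r\ge2$ ladders with the same $N$, let*

$$\Lambda=\min\Big\{\min_i\mathbf{Gap}(P_i),\ \min_W\min_{i\ne j}\max\{e_i^-(W),e_j^+(W)\}\Big\}.$$

*Then*

$$\mathbf{Gap}(P_\otimes)\ge\frac1{100r^2L^2}\Big(\frac{\Lambda^2}{6rL^2}\Big)^{2r}.$$

For warm starts, a condition of the same form is both necessary and sufficient.

THEOREM 3.2. *Let $r\ge2$ be fixed and $N$ polynomially bounded. The following are equivalent.*

(i) *$P_\otimes$ is rapidly mixing from warm starts.*

(ii) *Every $P_{ij}$ with $i\ne j$ is rapidly mixing from warm starts.*

(iii) *Every $P_i$ is rapidly mixing from warm starts, and for each $c>0$ there is a polynomially bounded $t$ such that*

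$$s_i^-(W,k,t)\,s_j^+(W,k,t)\le M^{-c}$$

*for all $i\ne j$, all windows $W$ and all $k\in W$.*

*Moreover, for all $r\ge2$, $N\ge1$ and $\varepsilon\in(0,1)$,*

$$\phi_\otimes(\varepsilon)\ge\frac{\varepsilon^2}{100r^2L^2}\Big(\frac{\min_{i\ne j}\phi_{ij}(\varepsilon')}{18L^2}\Big)^{2r},\qquad \varepsilon'=\frac{\varepsilon^2}{32r^4L^5}.\tag{8}$$

Both theorems are proved in Section 6. Exponential decay in $r$ is unavoidable on a fixed ladder. Indeed, for $r$ identical factors, the indicator of level $0$ shows that $\mathbf{Gap}(P_\otimes)\le(\int\sqrt{\pi^1_0\pi^1_1}\,d\lambda)^r$.

COROLLARY 3.1. *Let $r$ be fixed and $N$ polynomially bounded, and let every $P_i$ be rapidly mixing. Then $P_\otimes$ is rapidly mixing in each of the following cases.*

(a) *For every factor, simulated tempering on the levels $\{0,\dots,b\}$ is rapidly mixing, uniformly in $b\ge1$.*

(b) *Every factor but one has a partition for which $1/g$ and $1/\delta$ are polynomially bounded and $\pi_k[A_j]$ does not depend on $k$.*

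The partitions in (b) exist for the symmetric examples of [15], such as the mean-field Ising model. These can therefore be combined with any one target on which simulated tempering mixes rapidly with the same temperatures.

PROOF. By (7), we need only consider windows with $0<a\le b<N$. In case (a), apply (1) to the chain on $\{0,\dots,b\}$ to bound every $e_i^-(W)$ below.

In case (b), it suffices to bound both escape rates of a factor with such a partition. Replace $g$ by $\min\{g,1\}$. Let $D$ be the right-hand side of (6), put $f_{a-1}=0$, and let $\bar f_k$ be the conditional expectation of $f_k$ under $\pi_k$ given the partition. Then $\|f_k-\bar f_k\|_{\pi_k}^2\le\mathcal E_{T_k}(f_k)/g$. Since $\nu_{l-1}[A_j]\ge\delta\pi_k[A_j]$ for $k,l\in W$,

$$\|\bar f_k\|_{\pi_k}^2\le\frac L\delta\sum_{l=a}^b\|\bar f_l-\bar f_{l-1}\|_{\nu_{l-1}}^2\le\frac{6L}{\delta g}D.$$

Summing over $k\in W$ gives $\|f\|_m^2\le7L^2D/(\delta g)$, so $e^-(W)\ge\delta g/(42L^2)$. Reversing the levels gives the same bound for $e^+(W)$. □

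**4. Examples of torpid mixing on products.** Throughout this section $M$ is large, $N=M$ and $\beta_k=k/M$. Each factor lives on a finite graph of maximum degree at most three. A vertex $z$ has a *depth* $u(z)$ and a reference mass $\lambda(z)$, and the target density is $\pi(z)\propto e^{u(z)}$. The kernel $T_k$ is Metropolis–Hastings, with each neighbor proposed with probability $1/3$.

Every graph contains a *spine*. This is a path with depths $u=0,\dots,M$ and masses $\ell(u)=e^{-u^2/(2M)}$. At inverse temperature $\beta\in[0,1]$, the probability $\pi_\beta[z]$ is proportional to

$$w_\beta(z)=\lambda(z)e^{\beta u(z)-\beta^2M/2}.$$

On the spine this equals $e^{-(u-\beta M)^2/(2M)}$. Our graphs have at most $3M$ vertices and satisfy $w_\beta\le1$, so

$$w_\beta(z)/(3M)\le\pi_\beta[z]\le2w_\beta(z).\tag{9}$$

All depths lie in $[-M,2M]$, so $e^{-3}\le\pi_{k+1}/\pi_k\le e^3$. Hence $\delta\ge e^{-3n}$ for any partition of a product of $n$ factors, and Zheng's theorem applies for fixed $n$.

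We need two elementary bounds. First, suppose that every vertex $z$ of an $h$-vertex graph is joined to a fixed vertex $o$ by a path of nondecreasing probability. Summing $\pi_\beta[z](f(z)-f(o))^2$ and using Cauchy–Schwarz along these paths shows that the Metropolis–Hastings gap is at least $1/(3h^2)$. We call this the *monotone path bound*.

Second, let $S$ be a set with $\pi_k[S]\le1/2$ for all $k$. Test $P$ with $\mathbf 1_S(z)$, and test $P_{\rm pt}$ with $\sum_k\mathbf 1_S(x_{[k]})$, which is unchanged by swaps. This gives

$$\max\{\mathbf{Gap}(P),\mathbf{Gap}(P_{\rm pt})\}\le\frac{\sum_k\mathcal E_{T_k}(\mathbf 1_S)}{\sum_k\pi_k[S]}.\tag{10}$$

4.1. *Two incompatible targets.* Let $6$ divide $M$. Each of the following graphs consists of the spine and a second path, the *branch*.

- In $X$, the branch has depths $0,\dots,2M/3$ and masses $\ell(u)$. An edge joins the two vertices of depth $0$.
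- In $Y$, the branch has depths $0,\dots,M$ and masses $\ell(\max\{u,M/3\})$. Edges join the two vertices of depth $0$ and the two of depth $M$.

THEOREM 4.1. *Parallel and simulated tempering are rapidly mixing on $X$ and on $Y$. The kernel $T_0$ is rapidly mixing on both, and so is $T_N$ on $Y$. On the product of $X$ and $Y$ both algorithms are torpid, and simulated tempering is not rapidly mixing even from warm starts.*

PROOF. The statements about $T_0$ and $T_N$ follow from the monotone path bound, with $o$ the spine vertex of depth $0$ or $M$, respectively. Partition each graph into spine and branch. The weights are log-concave along each of these paths, so the same bound gives $g\ge1/(3(M+1)^2)$.

The ratio of the branch probability to the spine probability is the mean of a function of depth, taken under $\pi_\beta$ conditioned on the spine. For $X$ this function is $\mathbf 1\{u\le2M/3\}$, which is nonincreasing. For $Y$ it is $\ell(\max\{u,M/3\})/\ell(u)$, which is nondecreasing. Both are at most $1$, and the depth is stochastically increasing in $\beta$.

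Thus $\gamma\ge1/2$ for $X$, and $\gamma\ge1/2$ for $Y$ with its levels listed in reverse order. Reversal does not change the gap of $P_{\rm pt}$. So (3) and Zheng's theorem give rapid mixing on each factor.

Let $S$ be the product of the two branches. For all $\beta$ we have $\pi_\beta[S]\le1/4$. At $\beta=1/2$ the law on the spine is symmetric about $M/2$, so both ratios above are at least $1/2$ and $\pi_{1/2}[S]\ge1/9$.

On the branch of $X$ we have $w_\beta\le e^{-(\beta-2/3)_+^2M/2}$, and on the branch of $Y$ we have $w_\beta\le e^{-(1/3-\beta)_+^2M/2}$. Leaving $S$ requires $X$ to be at depth $0$, or $Y$ to be at depth $M$ or $0$. By (9), at every $\beta\in[0,1]$ the Dirichlet form of $\mathbf 1_S$ is at most

$$CM\Big(e^{-[\beta^2+(1/3-\beta)_+^2]M/2}+e^{-[(1-\beta)^2+(\beta-2/3)_+^2]M/2}+e^{-M/18}\Big)\le3CMe^{-M/36},$$

where $C$ is an absolute constant. Now (10) gives torpid mixing. Also $\operatorname{Var}_{\pi_{\rm st}}\mathbf 1_S\ge1/(12L)$, so $\phi_\otimes(1/(12L))$ is exponentially small. □

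The last display is uniform in $\beta$. Adding polynomially many temperatures to the ladder therefore does not remove the bottleneck.

4.2. *A target whose first torpid power is prescribed.* Fix $r\ge1$ and let $r(r+1)$ divide $M$. Attach to the spine two *traps* $p,q$ and two *gates* $g_0,g_1$, as follows.

| Vertex | Depth | Mass | Neighbors |
|---|---|---|---|
| $p$ | $0$ | $e^{-3M}$ | $g_0$ |
| $q$ | $M$ | $e^{-3M}$ | $g_0$, $g_1$ |
| $g_0$ | $-M$ | $e^{-3M}$ | $p$, $q$, spine vertex $0$ |
| $g_1$ | $2M$ | $e^{-3M-M/r}$ | $q$, spine vertex $0$ |

The move $p\to g_0$ is always accepted at level $0$. The move $q\to g_1$ is always accepted at levels $k\ge M/r$. We call these moves, made at these levels, *releases*.

THEOREM 4.2. *For this target, parallel and simulated tempering are rapidly mixing on $\pi^{\otimes n}$ for $1\le n\le r$, and torpid on $\pi^{\otimes(r+1)}$.*

PROOF. For the $(r+1)$st power, let $S$ consist of the single point $(p,\dots,p,q)$, and put $\beta^*=1/(r+1)$. The product of the weights $w_\beta$ at this point equals its value at $\beta^*$ times $e^{-(r+1)(\beta-\beta^*)^2M/2}$. A move away from the point is accepted with probability at most $e^{-M\min\{\beta,(1/r-\beta)_+\}}$. The function

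$$\tfrac12(r+1)(\beta-\beta^*)^2+\min\{\beta,(1/r-\beta)_+\}$$

is continuous and strictly positive on $[0,1]$. Since $\beta^*$ belongs to the ladder, (9) and (10) give torpid mixing.

Now let $n\le r$. Partition each factor into $\{p\}$, $\{q\}$ and the remaining set $A$, and use the product partition. At level $k$, the monotone path bound applies on $A$ with $o$ the spine vertex $k$. The restriction of $T_k$ to a cell is a product chain, so $1/g$ is polynomially bounded. By (4) and Zheng's theorem, it remains to bound the gap of $\bar P_{\rm pt}$.

Let $Z(k)=\sum_{z\in A}\lambda(z)e^{ku(z)/M}$. For $k\in\{0,\dots,M\}$,

$$e^{k^2/(2M)}\le Z(k)\le3Me^{k^2/(2M)}.$$

Also $Z$ is increasing, because it is convex with positive derivative at $0$. The stationary probability $\pi^*(\sigma)$ of a signature is proportional to $\prod_kv_k(\sigma_k)$. Here an entry with $\alpha$ trapped coordinates, $b$ of which are at $q$, has

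$$v_k=e^{-3M\alpha+bk}Z(k)^{-\alpha}.$$

Under $\bar P_{\rm pt}$, each adjacent swap and each available release has probability at least $c_r/M$, for a constant $c_r>0$.

For each signature $\sigma$ containing a trap, define a path to a signature $\sigma'$.

1. If $\sigma$ contains a $q$, let $k$ be the largest level containing one. Carry that entry by adjacent swaps to level $\max\{k,M/r\}$, and release its first $q$.
2. Otherwise, let $k$ be the smallest level containing a trap. Carry that entry to level $0$, and release its first $p$.

In case 1, each displaced entry contains no $q$ and moves to a smaller level, so its factor $v$ does not decrease. When the carried entry reaches a level $l$ with $k<l\le M/r$, its own factor has been multiplied by at least

$$(3M)^{-r}\exp\Big\{(l-k)\Big(b-\frac{\alpha(l+k)}{2M}\Big)\Big\}\ge(3M)^{-r},$$

because $b\ge1$ and $\alpha\le r$. In case 2, the carried factor does not decrease and the displaced factors equal $1$. In either case, the release multiplies $\pi^*$ by at least $e^{2M}$.

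Hence every signature on the path has probability at least $(3M)^{-r}\pi^*(\sigma)$, and $\pi^*(\sigma')\ge(3M)^{-r}e^{2M}\pi^*(\sigma)$.

Each path has at most $L$ steps. Before the release, $\sigma$ is determined by the current signature together with the initial and current levels of the carried entry. So a directed edge lies on at most $L^2$ paths, and a given $\sigma'$ arises from at most $2rL^2$ signatures $\sigma$. If $f$ vanishes at the signature with no traps, then

$$\begin{aligned}\|f\|_{\pi^*}^2&\le2\sum_\sigma\pi^*(\sigma)(f(\sigma)-f(\sigma'))^2+2\sum_\sigma\pi^*(\sigma)f(\sigma')^2\\ &\le C_rM^{r+4}\,\mathcal E_{\bar P_{\rm pt}}(f)+4rL^2(3M)^re^{-2M}\|f\|_{\pi^*}^2,\end{aligned}$$

where the sums run over signatures containing a trap. The last coefficient is below $1/2$ for large $M$. Thus $\bar P_{\rm pt}$ is rapidly mixing. □

For identical factors, $\Lambda$ does not depend on their number. Taking $r\ge2$ in Theorem 4.2 therefore shows that an inverse polynomial bound on $\Lambda$, although sufficient for rapid mixing, is not necessary.

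**5. Tools for synchronizing paths.** For $i=1,\dots,r$, let $\Gamma_i$ be a finite graph whose vertices are points $(z,l)$ of $\mathcal X_i\times\{0,\dots,N\}$. Every edge is either *horizontal*, joining two vertices of one level, or *vertical*, joining $(z,l)$ to $(z,l+1)$.

The *fiber product* $\Gamma_\otimes$ has the vertices $(z_1,\dots,z_r,l)$ with $(z_i,l)\in\Gamma_i$ for all $i$. A horizontal edge moves one coordinate along a horizontal edge of its graph. A vertical edge moves all coordinates along vertical edges of their graphs.

The first lemma is a discrete form of the classical mountain climbing theorem [4, 5, 14]. We include a proof by signed counting.

LEMMA 5.1. *Suppose that each $\Gamma_i$ contains a walk from $(u_i,a)$ to $(v_i,b)$ with all levels in $\{a,\dots,b\}$. Then $(u,a)$ and $(v,b)$ are connected in $\Gamma_\otimes$.*

PROOF. For $a\le l<b$, define a signed measure $\theta^i_l$ on $\mathcal X_i$. Each step of the $i$th walk from $(z,l)$ to $(z,l+1)$ contributes the point mass $\delta_z$, and each reverse step contributes $-\delta_z$. Put $\theta^i_{a-1}=\delta_{u_i}$, $\theta^i_b=\delta_{v_i}$ and $\theta_l=\bigotimes_i\theta^i_l$.

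A sojourn of the $i$th walk on level $l$ that starts at $z$ and ends at $z'$ contributes $\delta_z-\delta_{z'}$ to $\theta^i_{l-1}-\theta^i_l$. The points $z$ and $z'$ are joined by horizontal edges.

Let $G$ be the indicator of the component of $(u,a)$. It is constant along horizontal edges, so replacing one factor at a time gives $\int G_l\,d\theta_{l-1}=\int G_l\,d\theta_l$ for $a\le l\le b$. It is constant along vertical edges, so $\int G_l\,d\theta_l=\int G_{l+1}\,d\theta_l$ for $a\le l<b$. Together these identities give $G(u,a)=G(v,b)$. □

Now give each $\Gamma_i$ a root $(x_i,k)$. We say that it *leaves* a window $W=\{a,\dots,b\}\ni k$ *on the hot side* if some walk from the root reaches level $a-1$ with all earlier levels in $W$. Leaving on the cold side is defined in the same way, with level $b+1$.

LEMMA 5.2. *Let $r\ge2$, and let each $\Gamma_i$ be connected and contain a vertex of level $N$. Suppose that, for every window $W\ni k$ and all $i\ne j$, either $\Gamma_i$ leaves $W$ on the hot side or $\Gamma_j$ leaves $W$ on the cold side. Then $(x,k)$ is connected in $\Gamma_\otimes$ to every vertex of level $N$.*

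PROOF. We first show that all the graphs leave $W$ on a common side. If not, some $\Gamma_i$ fails to leave on the hot side and some $\Gamma_j$ fails to leave on the cold side. If $b<N$, every graph leaves on at least one side, so $i\ne j$. If $b=N$, every graph fails on the cold side, so we may choose $j\ne i$. Both cases contradict the hypothesis.

Call an interval $\{a,\dots,b\}\ni k$ *reached* if the component of $(x,k)$ contains vertices $(u,a)$ and $(v,b)$ such that, for each $i$, both $(u_i,a)$ and $(v_i,b)$ are joined to the root of $\Gamma_i$ within that interval. The interval $\{k\}$ is reached.

Suppose that a window is reached, and that all the graphs leave it on the cold side, at vertices $(v_i',b+1)$. Passing through the root gives a walk from $(u_i,a)$ to $(v'_i,b+1)$ with levels in $\{a,\dots,b+1\}$. By Lemma 5.1, this larger interval is reached. The hot side is symmetric.

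Hence the whole ladder is reached, and $(x,k)$ is connected to some $(u,0)$. Since each $\Gamma_i$ is connected, Lemma 5.1 with $a=0$ and $b=N$ completes the proof. □

**6. Proofs of Theorems 3.1 and 3.2.**

6.1. *Overview of the proofs.* We build each $\Gamma_i$ from trajectories of factor $i$ alone, following Sinclair's idea [12] of using a chain's own trajectories as paths. Lemma 5.2 then supplies a path for the product chain. We bound the change of a function along this path by its total variation over all edges of $\Gamma_\otimes$. By independence, the expectation of that total is controlled by tensor products of operators belonging to the factors.

6.2. *Bounding the variation over the fiber product.* Fix a level $k$. For one factor, a *run* is a trajectory $(Z_n)$ started at $(z,k)$, generated by $P$ or by one of the restrictions of Section 3, and ended at a stopping time $\tau$. A *bundle* is a finite list of independent runs from the same starting point. It has *load at most $B$* if

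$$Ou(z)=\mathbb E_z\sum_{\rm runs}\ \sum_{0\le n<\tau}u(Z_n)\qquad\text{satisfies}\qquad\|Ou\|_{\pi_k}\le B\|u\|_m$$

for all $u\ge0$. Loads add over runs. A run of at most $t$ steps has load at most $t$. A complete hot or cold run of $W$ has load at most $\|\sum_n(K_W^\pm)^n\|=1/e^\pm(W)$. Taking $u=1$ shows that a bundle of finite load is almost surely finite for $\pi_k$-almost every $z$.

Given $x=(x_1,\dots,x_r)$, take independent bundles from the points $(x_i,k)$. Let $\Gamma_i$ be the rooted graph formed by the moves of bundle $i$. For a function $F$ on the state space of $P_\otimes$, let $\Delta(F)$ be the sum of $|F(v)-F(w)|$ over all edges $vw$ of $\Gamma_\otimes$.

PROPOSITION 6.1. *If every bundle has load at most $B$, where $B\ge1$, then*

$$\|\mathbb E_x\Delta(F)\|_{\pi_k}\le5rL(2B)^r\,\mathcal E_{P_\otimes}(F)^{1/2}.$$

PROOF. For factor $i$ and level $l$, define three nonnegative kernels. Each takes the expected sum of a function over part of the bundle, counted with multiplicity.

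- $U^i_l$ sums over the root and the endpoints of moves, keeping those on level $l$.
- $V^i_l$ sums over moves between levels $l$ and $l+1$, each identified with a point of $\mathcal X_i$.
- $H^i_l$ sums over horizontal moves $(z,z')$ on level $l$.

We claim that they have norm at most $2B$ as operators into $L_2(\pi^i_k)$, from $L_2(\pi^i_l)$, $L_2(\nu^i_l)$ and $L_2(\pi^i_l(dz)T^i_l(z,dz'))$, respectively.

To see this, drop the index $i$, and condition on the position before each step. Off the diagonal, a restriction of $P$ is at most $P$. This gives $\|U_l\|\le1+B$.

Next, $V_lu\le O\tilde u$ for $u\ge0$, where $\tilde u(z,l')=u(z)\nu_l(z)/(6\pi_{l'}(z))$ for $l'\in\{l,l+1\}$, and $\tilde u=0$ on other levels. We have $\|\tilde u\|_m\le\|u\|_{\nu_l}$.

Finally, $H_lu\le O\tilde u$, where now $\tilde u(z,l)=\frac16\int T_l(z,dz')u(z,z')$ and $\tilde u=0$ on other levels. Jensen's inequality completes the proof of the claim.

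Let $\nabla_iF_l$ denote the change in $F_l$ when coordinate $i$ moves from $z$ to $z'$. By independence,

$$\mathbb E_x\Delta(F)\le\sum_{l=0}^{N-1}\Big(\bigotimes_iV^i_l\Big)|F_{l+1}-F_l|(x)+\sum_{l=0}^N\sum_{i=1}^r\Big(H^i_l\otimes\bigotimes_{j\ne i}U^j_l\Big)|\nabla_iF_l|(x).$$

Each tensor product has norm at most $(2B)^r$, and there are at most $2rL$ terms. Moreover, $\bigotimes_i\nu^i_l\le\nu_l$ and $\sum_i\|\nabla_iF_l\|^2=2r\,\mathcal E_{T_l}(F_l)$. Cauchy–Schwarz and (2) give

$$\|\mathbb E_x\Delta(F)\|_{\pi_k}^2\le(2B)^{2r}\cdot2rL\cdot2r\cdot6L\,\mathcal E_{P_\otimes}(F).\qquad□$$

6.3. *Proof of Theorem 3.1.* We may assume $\Lambda>0$, and we have $\Lambda\le1$. Put $\kappa=2L/\Lambda$ and $t=\lceil r\kappa/\Lambda\rceil$.

Fix $k$. The bundle of factor $i$ contains every complete hot or cold run of a window $W\ni k$ whose escape rate is at least $\Lambda$. It also contains a *free run*, which follows $P_i$ for $t$ steps and then continues until it is on level $N$. Let $(Y_i,N)$ be the endpoint of the free run.

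At most $L^2$ windows contain $k$. Applying (7) to $\{0,\dots,N-1\}$ for the second phase of the free run, we find that the load is at most

$$2L^2/\Lambda+t+L/\Lambda\le B:=3rL^2/\Lambda^2.$$

By the definition of $\Lambda$, the hypothesis of Lemma 5.2 holds almost surely. Hence $|F(x,k)-F(Y,N)|\le\Delta(F)$. Write $A_iu(z)=\mathbb E_zu(Y_i)$ and $A=\bigotimes_iA_i$. Proposition 6.1 gives

$$\|F_k-AF_N\|_{\pi_k}\le D:=5rL(2B)^r\,\mathcal E_{P_\otimes}(F)^{1/2}.\tag{11}$$

Let $R_iu(v)$ be the expected value of $u$ at the first visit of $P_i$ to level $N$, starting from $v$. On level $N$ this is $u$. On the other levels it is $\sum_nK^nP_i\hat u$, where $K$ is the cold kernel of $\{0,\dots,N-1\}$ and $\hat u$ extends $u$ by zero off level $N$. So $R_i:L_2(\pi^i_N)\to L_2(m)$ has norm at most $1+L/\Lambda\le\kappa$.

We have $A_iu=(P_i^tR_iu)(\cdot,k)$. Define a probability measure $\rho_i$ by letting $\rho_iu$ be the stationary mean of $R_iu$. It does not depend on $k$. As operators from $L_2(\pi^i_N)$ to $L_2(\pi^i_k)$, both $A_i$ and $\rho_i$ have norm at most $\kappa$, and $\|A_i-\rho_i\|\le\kappa e^{-\Lambda t}$. With $\rho=\bigotimes_i\rho_i$, it follows that

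$$\|A-\rho\|\le r\kappa^re^{-\Lambda t}\le\tfrac12,$$

where we used $\log(2r)+r\log\kappa\le r\kappa$.

Subtract a constant from $F$ so that $\rho F_N=0$. Then (11) yields $\|F_k\|_{\pi_k}\le D+\frac12\|F_N\|_{\pi_N}$ for every $k$. Taking $k=N$ first, we obtain $\|F_k\|_{\pi_k}\le2D$ for every $k$. Thus $\operatorname{Var}_{\pi_{\rm st}}F\le4D^2$, which is the stated bound. □

6.4. *Proof of Theorem 3.2.* Fix $\eta\in(0,1)$ and put $\varepsilon'=\eta^2/(2L)$. If $K$ is any hot or cold kernel, the spectral theorem gives

$$(K^t1,(I-K)K^t1)_m\le L\max_{0\le y\le1}y^{2t}(1-y)<\frac L{2t}.\tag{12}$$

The next proposition shows that a conflict between two factors slows their product.

PROPOSITION 6.2. *If $i\ne j$ and $t\ge2/\phi_{ij}(\varepsilon')$, then $s_i^-(W,k,t)\,s_j^+(W,k,t)\le\eta$ for all windows $W$ and all $k\in W$.*

PROOF. Let $f=(K_W^-)^t1$ for factor $i$ and $h=(K_W^+)^t1$ for factor $j$. Put $F(z,z',l)=f(z,l)h(z',l)$ for $l\in W$, and $F=0$ on other levels. All three functions take values in $[0,1]$.

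Consider the terms of (2) for $F$. The horizontal term on level $l\in W$ is at most $\mathcal E_{T^i_l}(f_l)+\mathcal E_{T^j_l}(h_l)$. The marginals of the overlap measure of the pair are at most $\nu^i_l$ and $\nu^j_l$. So a vertical term inside $W$ is at most

$$2\|f_{l+1}-f_l\|^2_{\nu^i_l}+2\|h_{l+1}-h_l\|^2_{\nu^j_l}.$$

Likewise, the term at the hot boundary is at most $\|f_a\|^2_{\nu^i_{a-1}}$, and the term at the cold boundary is at most $\|h_b\|^2_{\nu^j_b}$.

By (6) and (12), $\mathcal E_{P_{ij}}(F)<2/t\le\phi_{ij}(\varepsilon')$. Therefore $\operatorname{Var}F<\varepsilon'$. On the other hand, $F$ has mean $s=s_i^-(W,k,t)s_j^+(W,k,t)$ on level $k$ and vanishes on some other level. So $\operatorname{Var}F\ge s^2/(2L)$, and $s\le\eta$. □

Conversely, the absence of such conflicts is enough.

PROPOSITION 6.3. *Suppose that $t\ge2/\phi_i(\varepsilon')$ for every $i$, and that $s_i^-(W,k,t)s_j^+(W,k,t)\le\eta$ for all $i\ne j$, all windows $W$ and all $k\in W$. Then every $0\le F\le1$ satisfies*

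$$\operatorname{Var}_{\pi_{\rm st}}F\le5rL(6L^2t)^r\,\mathcal E_{P_\otimes}(F)^{1/2}+2r^2L^2\eta.\tag{13}$$

PROOF. Fix $k$ and draw $x$ from $\pi_k$. Each bundle now contains both runs of every window $W\ni k$, cut off after $t$ steps. It also contains the free run of Section 6.3, with its second phase cut off after $t$ steps. Let $Y_i$ be the $\mathcal X_i$-coordinate of the endpoint of that run. The load is at most $2L^2t+2t\le3L^2t$.

Lemma 5.2 applies unless one of two events occurs.

The first is that, for some $W$ and some $i\ne j$, neither the hot run of factor $i$ nor the cold run of factor $j$ leaves $W$. The factors are independent, so this has probability at most $r^2L^2\eta$.

The second is that some free run does not end on level $N$. For factor $i$, let $\psi=K^t1$, where $K$ is the cold kernel of $\{0,\dots,N-1\}$, and set $\psi=0$ on level $N$. By (12), $\mathcal E_{P_i}(\psi)<1/(2t)<\phi_i(\varepsilon')$. So $\operatorname{Var}\psi<\varepsilon'$, and (1) gives $\|\psi\|_m^2\le L^2\varepsilon'\le L\eta^2$. This free run therefore fails with probability

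$$\int(P_i^t\psi)(z,k)\,\pi^i_k(dz)\le\|\psi\|_m\le\sqrt L\,\eta.$$

Define $A_i$, $R_i$ and $\rho_i$ as in Section 6.3, using the truncated second phase. For $0\le u\le1$ we have $0\le R_iu\le1$. Lemma 2.1 then gives $\|A_iu-\rho_iu\|_{\pi^i_k}\le\sqrt{L\varepsilon'}\le\eta$. Replace the $A_i$ by the $\rho_i$ one at a time, holding the other coordinates fixed. All intermediate functions take values in $[0,1]$, so $\|AF_N-\rho F_N\|_{\pi_k}\le r\eta$.

Outside the two exceptional events, $|F(x,k)-F(Y,N)|\le\Delta(F)$. On them, this difference is at most $1$. By Proposition 6.1,

$$\int|F_k-\rho F_N|\,d\pi_k\le5rL(6L^2t)^r\,\mathcal E_{P_\otimes}(F)^{1/2}+(r^2L^2+r\sqrt L+r)\eta.$$

The constant $\rho F_N$ does not depend on $k$. The integrand is at most $1$, so it dominates its square. Averaging over $k$ gives (13). □

To finish, take $\eta=\varepsilon/(4r^2L^2)$, so that $\varepsilon'$ is as in (8). For any $t$ satisfying the hypotheses of Proposition 6.3, inequality (13) gives

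$$\phi_\otimes(\varepsilon)\ge\frac{\varepsilon^2}{100r^2L^2}\,(6L^2t)^{-2r}.\tag{14}$$

Survival probabilities are nonincreasing in $t$, so (14) shows that (iii) implies (i). By (5), (i) implies (ii). By (5) and Proposition 6.2, (ii) implies (iii).

Finally, let $\phi_*=\min_{i\ne j}\phi_{ij}(\varepsilon')$, which we may assume to be positive. By (5) and Proposition 6.2, we can take $t=\lceil2/\phi_*\rceil\le3/\phi_*$ in (14). This proves (8). □

## APPENDIX: THE TWO VERSIONS OF SIMULATED TEMPERING

The chain of [15] is $P_{\rm st}=Q'T'Q'$. Here $T'$ applies $T_k$ with probability $1/2$, and $Q'=(I+\Pi)/2$, where $\Pi$ is conditional expectation given $z$. Let $d=\|f-\Pi f\|_{\pi_{\rm st}}^2$. Then

$$\mathcal E_{P_{\rm st}}(f)=\tfrac34d+\mathcal E_{T'}(Q'f),\qquad\big|\mathcal E_{T'}(Q'f)^{1/2}-\mathcal E_{T'}(f)^{1/2}\big|\le\tfrac12\sqrt d.$$

So $\mathcal E_{P_{\rm st}}(f)$ is within absolute constant factors of $d+L^{-1}\sum_k\mathcal E_{T_k}(f_k)$.

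Let $V$ be the second sum in (2). Inserting $\Pi f$ into each difference gives $V\le4Ld$.

For a tempered ladder, the sequence $k\mapsto\pi_k(z)$ is unimodal, because $\log\int\pi^\beta d\lambda$ is convex in $\beta$. Let $k^*(z)$ be its first maximizer. Then $\nu_l(z)\ge\pi_k(z)$ for every step $(l,l+1)$ between $k$ and $k^*(z)$. By Cauchy–Schwarz,

$$Ld\le\sum_k\int\big(f(z,k)-f(z,k^*(z))\big)^2\,\pi_k(dz)\le L^2V.$$

Hence $V/(4L)\le d\le LV$. By (2), the forms $\mathcal E_{P_{\rm st}}$ and $\mathcal E_P$ agree within a factor $O(L^2)$.
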